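# The optimal precision exponent for quantum estimation of a statistical leverage score

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a real matrix with at most $s$ non-zero entries in each row and column, and with non-zero singular values in $[1/\kappa,1]$. Liu and Zhang estimate one leverage score of $A$ to additive error $\epsilon$ with $\tilde O(s\kappa/\epsilon)$ quantum sparse-access queries. Later techniques reduce $s$ to $\sqrt s$ but keep the factor $1/\epsilon$ of amplitude estimation. We show that this factor is not optimal, and we determine the query complexity up to an absolute constant. For all $s\ge3$, $\kappa\ge2$ and $\epsilon$ below an absolute constant, in the worst case over the dimensions, it is
$$\Theta\big(\kappa\sqrt s\,\epsilon^{-\alpha}\big),\qquad \alpha=\frac{\ln(s-1)}{\ln(s-1)+\ln\frac{\kappa+1}{\kappa-1}}<1 .$$

The result extends to the optimal loss of least squares regression with a known $k$-sparse unit right-hand side, where the complexity is $\Theta(\kappa\sqrt s\,\epsilon^{-\alpha}\min\{k,1/\epsilon\}^{1-\alpha})$. For one leverage score with $s$ and $\kappa$ fixed, we also find the deterministic exponent, and the randomized exponent when $\kappa<s/(s-2)$.

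**Keywords** statistical leverage score, least squares regression, quantum query complexity, adversary method

## 1 Introduction

**Leverage scores, and the cost of precision** Let $P_A=AA^+$ be the projector onto the column space of $A\in\mathbb R^{n\times p}$. The $i$-th leverage score of $A$ is $\ell_i=(P_A)_{ii}$, and the coherence is $\max_i\ell_i$. Call $A$ *admissible* if every row and column has at most $s$ non-zero entries and all non-zero singular values lie in $[1/\kappa,1]$. Liu and Zhang [LZ17, Theorem 4] estimate $\ell_i$ to additive error $\epsilon$ in time $\tilde O(s\kappa/\epsilon)$. Their algorithm is notable for turning the techniques of linear system solvers into a number rather than a quantum state.

The dependence on $s$ has since been improved. The block encodings of Low [Low19] and of Bravo-Prieto, Harrow and Kothari [BHK26] lead to $\tilde O(\kappa\sqrt s/\epsilon)$ queries, using singular value transformation [GSLW19] and amplitude estimation [BHMT02]. See [Sha23] for further algorithms for leverage scores, and [ARZ26] for effective resistances.

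On the lower bound side, preparing the solution state of a linear system needs $\Omega(\kappa\sqrt s\log(1/\epsilon))$ queries [BHK26, Pat26], following [MKBR26]. For entries of matrix functions, Montanaro and Shao [MS24] prove a quantum lower bound equal to the approximate degree, which here is logarithmic in $1/\epsilon$. Lower bounds of order $1/\epsilon$ are known for means [NW99] and for expectation values of block-encoded observables [ANB+22]. These results leave the dependence on $\epsilon$ for a leverage score somewhere between $\log(1/\epsilon)$ and $1/\epsilon$. We show that the answer is a fractional power.

Throughout, put
$$d=s-1,\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad t=\frac{\ln d}{\ln(1/\rho)},\qquad \alpha=\frac{t}{t+1}.$$
Fix any $\kappa_0>1$. In Theorem 1, Corollary 2 and Theorem 3 we assume $s\ge3$, $\kappa\ge\kappa_0$ and $0<\epsilon\le\epsilon_0$. The number $\epsilon_0>0$ and all hidden constants depend only on $\kappa_0$. Algorithms must succeed with probability at least $2/3$.

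**Leverage scores and matrix coherence** Our main result settles how far the query cost in Theorem 4 of [LZ17] can be improved.

**Theorem 1.** *Let $A$ be admissible and let $i$ be a given row.*

*(a) A quantum algorithm estimates $\ell_i$ to additive error $\epsilon$ with $O(\kappa\sqrt s\,\epsilon^{-\alpha})$ queries. With $O(s)$ more queries it achieves relative error $\epsilon$.*

*(b) Every quantum algorithm with additive error $\epsilon$ needs $\Omega(\kappa\sqrt s\,\epsilon^{-\alpha})$ queries. This holds for matrices of full column rank with $O(\kappa s\,\epsilon^{-\alpha})$ rows and a known sparsity pattern.*

We have $1-\alpha=\Theta(1/(\kappa\log s))$. So $\kappa\sqrt s/\epsilon$ is optimal up to a constant precisely when $\log(1/\epsilon)=O(\kappa\log s)$. For fixed $s$ and $\kappa$ it is off by a power of $1/\epsilon$. The algorithm also improves Corollary 5 of [LZ17].

**Corollary 2.** *The coherence of an admissible matrix with $n\geq2$ rows can be estimated to additive error $\epsilon$ with $O(\sqrt n\log n\cdot\kappa\sqrt s\,\epsilon^{-\alpha})$ quantum queries.*

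**Least squares regression** For a unit vector $b$, let $\phi_A=\|P_Ab\|^2$. Then $1-\phi_A=\min_x\|Ax-b\|^2$ is the optimal loss, and $b=e_i$ gives $\phi_A=\ell_i$. The next theorem shows that the saving comes from the small support of $e_i$, and that it disappears once $b$ may have $1/\epsilon$ non-zero entries.

**Theorem 3.** *Let $b$ be a known unit vector with at most $k$ non-zero entries. In the worst case over the dimensions, $b$ and admissible $A$, the quantum query complexity of estimating $\phi_A$ to additive error $\epsilon$ is*
$$\Theta\big(\kappa\sqrt s\,\epsilon^{-\alpha}\min\{k,1/\epsilon\}^{1-\alpha}\big).$$

**The size of the quantum speedup** When $s$, $\kappa$ and $\epsilon$ are all constant, a classical algorithm can also avoid any dependence on $n$ in its query count, by evaluating a polynomial locally (see [GL22]). For fixed $s$ and $\kappa$, the speedup therefore lies in the precision.

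**Theorem 4.** *Fix $s\ge3$ and $\kappa>1$, and let $\epsilon\to0$. In the worst case over the dimensions, estimating one leverage score of an admissible matrix to additive error $\epsilon$ takes $\Theta(\epsilon^{-t})$ deterministic queries. It takes $\Omega(\epsilon^{-2t/(t+2)})$ randomized queries, and this is tight if $\kappa<s/(s-2)$.*

For $s=3$ and $\kappa=2$, the deterministic, randomized and quantum exponents are about $0.631$, $0.480$ and $0.387$.

**Techniques and their origins** The algorithm reads a neighborhood of $b$ classically and treats only the rest of the matrix quantumly. This is the control variate principle behind Novak's optimal quantum integration rates [Nov01]. Indeed our three exponents are those of integration, with $1/t$ in the role of smoothness divided by dimension. Classical local algorithms combine exploration and sampling in a similar way; see [CWY26]. Our decay estimate is the argument of Demko, Moss and Smith [DMS84]. The new step is a dual adversary solution whose cost is the *product* of two decaying tails. Its factor $\sqrt s$ arises much as in [BHK26].

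For the lower bound we build a tree on which the fastest possible growth and the slowest possible decay occur together. Each leaf carries a parity of searches, a device taken from [MKBR26, BHK26].

## 2 Preliminaries

Each row and each column of $A$ has $s$ *slots*. Every non-zero entry occupies one slot of its row and one slot of its column. Its *record* consists of these two slots and its value. A query to a slot $z$ returns the record $A(z)$ stored there, or reports that the slot is empty. Values come from a finite set, which may be arbitrarily large.

One such query costs $O(1)$ calls to the oracles of [LZ17], which give the position of the $j$-th non-zero entry, the inverse of that map, and the values. Our hard instances have a public sparsity pattern. The lower bounds therefore hold for any oracle that returns one value at a time.

The *graph* of $A$ has the rows and columns as vertices and the records as edges. Its maximum degree is at most $s$.

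Let $T_m$ be the Chebyshev polynomial of degree $m$, and set
$$q_m(\lambda)=T_m\Big(\frac{1+\kappa^{-2}-2\lambda}{1-\kappa^{-2}}\Big)\Big/T_m\Big(\frac{\rho+\rho^{-1}}2\Big),\qquad f_m(\lambda)=\frac{1-q_m(\lambda)}{\lambda}.$$
Then $q_m(0)=1$, so $f_m$ is a polynomial of degree less than $m$. Also $|q_m|\le2\rho^m$ on $[\kappa^{-2},1]$.

We use both directions of the adversary method.

**Theorem 5** ([Rei11, LMR+11])**.** *Let $\mathcal X,\mathcal Y$ be disjoint finite sets of inputs. Suppose real vectors $\mu_{A,z},\nu_{B,z}$ satisfy, for all $A\in\mathcal X$ and $B\in\mathcal Y$,*
$$\sum_{z:\,A(z)\ne B(z)}\langle\mu_{A,z},\nu_{B,z}\rangle=1,\qquad \sum_z\|\mu_{A,z}\|^2\le W_1,\qquad \sum_z\|\nu_{B,z}\|^2\le W_2 .$$
*Then $O(\sqrt{W_1W_2})$ quantum queries distinguish $\mathcal X$ from $\mathcal Y$ with bounded error.*

**Theorem 6** ([Amb02, BSS03])**.** *Let $\Gamma$ be the adjacency matrix of a graph on inputs in which adjacent inputs have no correct output in common. Let $\Gamma_z$ keep the edges whose ends answer query $z$ differently. Then a bounded-error quantum algorithm needs $\Omega(\|\Gamma\|/\max_z\|\Gamma_z\|)$ queries.*

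Theorem 6 is usually stated for functions. Its proof uses only that adjacent inputs must lead to distinguishable final states.

## 3 Quantum algorithm for leverage scores and the regression loss

---
**Algorithm QFIT**

**Input:** An admissible $A$, a unit vector $b$ with at most $k$ non-zero entries, and $\epsilon$.

**Output:** An estimate of $\phi_A$.

**Algorithm:**

1. Let $h$ be the real number with $(d/\rho)^h=1/(k\epsilon)$.
2. If $h\ge1$, set $m=\lfloor(h-1)/2\rfloor$. Classically query all slots of all vertices within distance $2m$ of the support of $b$, and call these vertices *explored*. If $h<1$, explore nothing.
3. Start with the interval $[0,1]$. While the current interval has length more than $\epsilon$, use Lemma 9 to test whether $\phi_A$ is in its top third or its bottom third. Discard the third opposite to the answer.
4. Output the midpoint of the final interval.

---

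Let $\mathcal C$ be the set of admissible inputs consistent with the answers in Step 2. All of them have the same explored vertices. For $A\in\mathcal C$ put
$$x_A=A^+b,\qquad y_A=b-P_Ab .$$
Let $\bar x_A,\bar y_A$ be these vectors with the explored coordinates set to zero. If Step 2 explored, put $\eta=2\rho^m$ and $w_A=\phi_A$. Otherwise put $\eta=w_A=1$.

**Lemma 7.** *For $A\in\mathcal C$, we have $\|\bar y_A\|\le\eta\sqrt{w_A}$ and $\|\bar x_A\|\le\kappa\eta\sqrt{w_A}$.*

*Proof.* We have $\|y_A\|\le1$ and $\|x_A\|\le\kappa\sqrt{\phi_A}$, which settles the case with no exploration. Otherwise, the vectors $q_m(AA^T)b$ and $f_m(A^TA)A^Tb$ are supported on explored vertices. Since $A^Ty_A=0$ and $A^Tb=A^TAx_A$,
$$q_m(AA^T)b-y_A=q_m(AA^T)P_Ab,\qquad x_A-f_m(A^TA)A^Tb=q_m(A^TA)x_A. \tag{1}$$
The vectors $P_Ab$ and $x_A$ lie in the spans of eigenvectors with eigenvalues in $[\kappa^{-2},1]$. So the right-hand sides have norms at most $2\rho^m\sqrt{\phi_A}$ and $2\rho^m\kappa\sqrt{\phi_A}$. □

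Next we write the difference of two values of $\phi$ in the form that Theorem 5 requires.

**Lemma 8.** *Let $W=4\kappa\sqrt s\,\eta^2$. There are vectors $\mu_{A,z},\nu_{A,z}$ such that, for all $A,B\in\mathcal C$,*
$$\phi_A-\phi_B=\sum_{z:\,A(z)\ne B(z)}\langle\mu_{A,z},\nu_{B,z}\rangle,\qquad \sum_z\|\mu_{A,z}\|^2\le Ww_A,\qquad \sum_z\|\nu_{B,z}\|^2\le Ww_B .$$

*Proof.* We have $\phi_A=1-b^Ty_A$, $b=y_A+Ax_A$ and $A^Ty_A=0$, and likewise for $B$. Hence
$$\phi_A-\phi_B=y_B^T(y_A+Ax_A)-y_A^T(y_B+Bx_B)=y_B^T(A-B)x_A+y_A^T(A-B)x_B .$$
The matrix $A-B$ vanishes on explored rows and columns, so we may put bars on all four vectors.

Let $D$ be the set of records of $A$ that are not records of $B$, and define $D'$ symmetrically. Then $A-B$ is the sum of the entries in $D$ minus the sum of those in $D'$. A record contains both of its slots. So $D$ is in bijection with the row slots $z$ that are occupied in $A$ and have $A(z)\ne B(z)$. It is also in bijection with the column slots that have this property. The same holds for $D'$, with occupancy in $B$.

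Thus $\phi_A-\phi_B$ is the total of the following four sums. Each is a sum of products over the differing slots of one type.

| Sum | Slots | Factor from $A$ | Factor from $B$ |
|---|---|---|---|
| $\sum_{D}\bar y_B(i)A_{ij}\bar x_A(j)$ | of row $i$ | $A_{ij}\bar x_A(j)$ | $\bar y_B(i)$ |
| $-\sum_{D'}\bar y_B(i)B_{ij}\bar x_A(j)$ | of column $j$ | $\bar x_A(j)$ | $-\bar y_B(i)B_{ij}$ |
| $\sum_{D}\bar y_A(i)A_{ij}\bar x_B(j)$ | of column $j$ | $\bar y_A(i)A_{ij}$ | $\bar x_B(j)$ |
| $-\sum_{D'}\bar y_A(i)B_{ij}\bar x_B(j)$ | of row $i$ | $\bar y_A(i)$ | $-B_{ij}\bar x_B(j)$ |

A factor containing a matrix entry uses the record that its own matrix stores in the slot, and is zero if that slot is empty. Each factor therefore depends only on its own matrix and the slot.

Rows and columns of $A$ and $B$ have norm at most 1. In the first line, the squares of the factors from $A$ therefore sum, over all slots, to at most $\|\bar x_A\|^2$. Those from $B$ sum to $s\|\bar y_B\|^2$. The other lines are similar, with the factor $s$ on the side that has no matrix entry.

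By Lemma 7, in each line the two sums are at most $C_1w_A$ and $C_2w_B$, where $C_1C_2=s\kappa^2\eta^4$. Rescale the two sides by reciprocal constants so that $C_1=C_2=\kappa\sqrt s\,\eta^2$. Take the four lines as the four coordinates of $\mu$ and $\nu$. □

**Lemma 9.** *For any $\tau,g>0$, one can distinguish $\phi\ge\tau+g/2$ from $\phi\le\tau-g/2$ on $\mathcal C$ with bounded error, using $O(W/g)$ queries. If Step 2 explored, the same bound holds for distinguishing $\phi\ge\tau e^{g/2}$ from $\phi\le\tau e^{-g/2}$.*

*Proof.* For $\phi_A>\tau>\phi_B$, define $\psi_A(\xi)=e^{-\xi(\phi_A-\tau)}$ and $\psi_B(\xi)=e^{-\xi(\tau-\phi_B)}$ in $L^2(0,\infty)$. Their inner product is $1/(\phi_A-\phi_B)$. So the vectors $\mu_{A,z}\otimes\psi_A$ and $\nu_{B,z}\otimes\psi_B$ satisfy the equality in Theorem 5, with squared norms summing to at most
$$\frac{Ww_A}{2(\phi_A-\tau)}\qquad\text{and}\qquad\frac{Ww_B}{2(\tau-\phi_B)} .$$
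For the first problem, both are at most $W/g$. For the second, $w=\phi$, so they are at most $W/(2(1-e^{-g/2}))$ and $W/(2(e^{g/2}-1))$. The geometric mean of these is $W/(4\sinh(g/4))\le W/g$. □

We now bound the cost. In Step 3, either answer is harmless if $\phi_A$ is in the middle third. The test made $j$ rounds before the last has gap $g\ge(3/2)^j\epsilon/3$. Repeat it $O(j+1)$ times to reduce its error to $2^{-j}/10$. The total error is then at most $1/5$, and the total cost is
$$O\Big(\frac W\epsilon\sum_{j\ge0}(j+1)(2/3)^j\Big)=O(W/\epsilon).$$

Write $X=1/(k\epsilon)$, so that $d^h=\rho^hX=X^\alpha$. Recall that $\rho$ is bounded below in terms of $\kappa_0$.

- If $h\ge1$, Step 2 makes $O(kd^{2m+1})=O(kX^\alpha)$ queries. Since $2m>h-3$, Step 3 makes $O(\kappa\sqrt s\,\rho^h/\epsilon)=O(\kappa\sqrt s\,kX^\alpha)$ queries.
- If $0\le h<1$, the cost is $O(\kappa\sqrt s\,kX)$, and $X\le X^\alpha/\rho$.
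- If $h<0$, then $k>1/\epsilon$ and the cost is $O(\kappa\sqrt s/\epsilon)$.

As $kX^\alpha=k^{1-\alpha}\epsilon^{-\alpha}$, this proves the upper bound in Theorem 3 and the additive part of Theorem 1(a).

For relative error take $b=e_i$, and explore with $m=0$ when $h<1$. This adds $s$ queries and ensures that row $A_i$ is known. If $A_i=0$, output 0. Otherwise $AA^T\preceq P_A\preceq\kappa^2AA^T$ gives $\|A_i\|^2\le\ell_i\le\kappa^2\|A_i\|^2$. Run Step 3 on $\ln\ell_i$, starting from the corresponding interval and using the second test of Lemma 9. The cost is again $O(W/\epsilon)$. This completes the proof of Theorem 1(a).

For Corollary 2, reduce the failure probability to $n^{-4}$ by taking a median of $O(\log n)$ runs, and run the result coherently on a uniformly random row. The output state is within distance $O(n^{-2})$ of a state in which all estimates are $\epsilon$-accurate. In that state, the estimate is at least $\max_i\ell_i-\epsilon$ with probability $\Omega(1/n)$. Generalized maximum finding [AGGW20] returns such a value with $O(\sqrt n)$ preparations. Over that many preparations, the difference between the two states is negligible.

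## 4 Lower bound for leverage scores and the regression loss

The hard matrices have the form
$$A=\frac{\kappa+1}{2\kappa}\,(V-\rho Z),\qquad V^TV=I,\quad\|Z\|\le1. \tag{2}$$
By the triangle inequality, all singular values of such a matrix lie between $\frac{\kappa+1}{2\kappa}(1-\rho)=1/\kappa$ and $\frac{\kappa+1}{2\kappa}(1+\rho)=1$. Also, $A^Ty=0$ is equivalent to $V^Ty=\rho Z^Ty$. Put $\theta=\sqrt{1-\rho^2}$ and $L=\lceil\kappa\rceil$.

**The tree** Choose $m\ge0$ and $d_1,\dots,d_{2m}\in\{1,\dots,d\}$. Take a rooted tree of depth $2m$ in which each vertex at depth $j-1$ has $d_j$ children. Vertices at even depth are rows and the others are columns. There are $N=d_1\cdots d_{2m}$ leaves, all of them rows.

An edge from depth $j-1$ to depth $j$ is an entry of value $d_j^{-1/2}$. It belongs to $Z$ if the parent is a row, and to $V$ if the parent is a column.

Add one more row $o$ and one more column. This column has a $Z$-entry $\theta$ in row $o$ and a $V$-entry 1 in the root. We will estimate the leverage score $\ell$ of row $o$.

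**The leaves** A *node* is a new row together with a new column, joined by a $V$-entry 1. An *arc* of weight $\omega$ from a row $v$ to a node is a $Z$-entry $\omega$ in row $v$ and in the node's column. On the kernel of $A^T$, the value of $y$ at a node is thus $\rho$ times the weighted sum of the values along its incoming arcs.

At each leaf attach the following gadget.

- Two arcs of weight $1/\sqrt2$ lead from the leaf to the first nodes of two routes.
- The first route is a path of $2L$ arcs of weight 1.
- The second route consists of $L$ consecutive *links*. A link joins one node to the next through $d$ parallel middle nodes, and it hides a pair $(\sigma,\pi)\in\{\pm1\}\times\{1,\dots,d\}$. The arc into middle node $\pi$ has weight $\sigma$, and the arc out of it has weight 1. The other arcs of the link have weight 0.
- The last nodes of the two routes send arcs of weight $1/\sqrt2$ to the first node of a path with $L$ nodes and unit weights.

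Counting arcs of weight 0, every row and column has at most $1+d=s$ entries, because $d\ge2$. The columns of $V$ are unit vectors with disjoint supports. The non-zero entries of $Z$ split into blocks that share no rows or columns, each a single row or column of norm at most 1. Hence Eq.(2) holds.

Listing zero entries loses no generality. Decrease $\rho$ slightly in Eq.(2), which moves the singular values strictly inside $(1/\kappa,1)$. Then round every listed entry to a nearby non-zero dyadic rational. Since $P_A$ is continuous on matrices of full column rank, we can do this while changing $\phi_A$ by at most $\epsilon$ on each of our finitely many instances. Each new entry is determined by the old one. An $\epsilon$-accurate algorithm for the new matrices thus gives a $2\epsilon$-accurate one for the old, which affects only constants.

Let $\chi_v\in\{\pm1\}$ be the product of the signs in the gadget at leaf $v$.

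**Lemma 10.** *The score $\ell$ depends only on $\chi$, and is non-decreasing in each $\chi_v$. There is $c_2=c_2(\kappa_0)>0$ with the following property. For every $\chi$, there are at least $N/8$ leaves $v$ such that flipping $\chi_v$ changes $\ell$ by at least $c_2\rho^{2m}/N$.*

*Proof.* Let $A^Ty=0$. In the gadget at $v$, the vector $y$ is determined by $y_v$. The two routes add up if $\chi_v=1$ and cancel if $\chi_v=-1$. The squared norm of $y$ on the leaf and its gadget is therefore $R_{\chi_v}y_v^2$, where
$$R_-=\sum_{j=0}^{2L+1}\rho^{2j}=\frac{1-\rho^{4L+4}}{\theta^2},\qquad R_+=\sum_{j=0}^{3L+1}\rho^{2j}=\frac{1-\rho^{6L+4}}{\theta^2}.$$
The quantity $\rho^\kappa$ increases to $e^{-2}$ as $\kappa$ grows. So $\rho^L\le e^{-2}$, and $\rho^L$ is bounded below in terms of $\kappa_0$. Consequently, for some $c_1=c_1(\kappa_0)>0$,
$$\tfrac12\le\theta^2R_-\le\theta^2R_+\le1,\qquad \theta^2(R_+-R_-)\ge c_1. \tag{3}$$

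Call a vector on the rows of the tree *feasible* if it equals 1 at the root and satisfies the following equations. For each column at depth $j$ with parent $v$, the values at its children sum to $\rho\sqrt{d_{j+1}/d_j}\;y_v$. These are the equations $V^Ty=\rho Z^Ty$ at the columns of the tree. Let $F(\chi)$ be the minimum over feasible vectors of
$$E_\chi(y)=\sum_{\text{inner rows }v}y_v^2+\sum_{\text{leaves }v}R_{\chi_v}y_v^2 .$$
We have $1/(1-\ell)=\min\{\|y\|^2: A^Ty=0,\ y_o=1\}$, and the extra column forces the value $\rho\theta$ at the root. Hence
$$\ell=1-\frac1{1+\rho^2\theta^2F(\chi)} .$$
This proves the first sentence of the lemma.

Let $N_j=d_1\cdots d_{2j}$. Every feasible vector has sum $\rho^j\sqrt{N_j}$ at depth $2j$. The *uniform* vector, equal to $\rho^j/\sqrt{N_j}$ at depth $2j$, is feasible. By Cauchy–Schwarz it minimizes the sum of squares at every depth simultaneously, with value $\rho^{2j}$. In particular $\theta^2F\le1$, and so
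$$|\ell(\chi)-\ell(\chi')|\ge\tfrac14\rho^2\theta^2\,|F(\chi)-F(\chi')|. \tag{4}$$

Fix $\chi$ and let $y$ minimize $E_\chi$. The inner part of $E_\chi(y)$ is at least that of the uniform vector, so its leaf part is at most $R_+\rho^{2m}$. With Eq.(3) this gives
$$\sum_{\text{leaves}}y_v^2\le2\rho^{2m},\qquad\text{while}\qquad\sum_{\text{leaves}}y_v=\rho^m\sqrt N .$$
The leaves with $y_v\ge\rho^m/(2\sqrt N)$ contribute at least half of the second sum. By Cauchy–Schwarz there are at least $N/8$ of them.

Let $v$ be such a leaf, and let $\chi'$ be $\chi$ with $\chi_v$ flipped. If $\chi_v=1$, then
$$F(\chi')\le E_{\chi'}(y)=F(\chi)-(R_+-R_-)y_v^2 .$$
If $\chi_v=-1$, use that $E_\chi(y')=F(\chi)+E_\chi(y'-y)$ for every feasible $y'$, since $y$ minimizes a quadratic form on an affine space. This gives
$$E_{\chi'}(y')-F(\chi)\ge R_-(y'_v-y_v)^2+(R_+-R_-)(y'_v)^2\ge\frac{R_-}{R_+}(R_+-R_-)y_v^2 .$$
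In both cases $F$ changes by at least $(R_+-R_-)\rho^{2m}/(8N)$. By Eq.(3) and Eq.(4), $\ell$ changes by at least $c_1\rho^{2m+2}/(32N)$. Finally, $\rho$ is bounded below in terms of $\kappa_0$. □

Now we choose the parameters. Let $\epsilon_1=\epsilon_1(\kappa_0)\le1$ be a positive constant with $\epsilon_1<c_2\rho^2/2$ for all $\kappa\ge\kappa_0$, and let $\epsilon\le\epsilon_1$. Put
$$K=\min\{k,\lfloor\epsilon_1/\epsilon\rfloor\},\qquad X=\frac{\epsilon_1}{K\epsilon}\ge1,\qquad (d/\rho)^h=X,\qquad m=\lceil h/2\rceil .$$
Take $\lfloor h\rfloor$ of the $d_j$ equal to $d$. If $h$ is not an integer, take one more equal to $\lfloor d^{h-\lfloor h\rfloor}\rfloor$. Set the rest equal to 1. Then
$$X^\alpha/2\le N\le X^\alpha,\qquad \rho^{2m}/N\ge\rho^2/X .$$

Use the direct sum of $K$ copies of the construction, each with its own hidden pairs. Let $b$ equal $K^{-1/2}$ on the $K$ rows $o$ and zero elsewhere. Then $\phi_A$ is the average of their leverage scores. By Lemma 10, every input has at least $KN/8$ leaves at which a flip changes $\phi_A$ by at least $c_2\rho^2/(KX)>2\epsilon$.

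Join two inputs if they differ in exactly one link, have opposite signs there, and have values of $\phi$ more than $2\epsilon$ apart. Each of the leaves just counted has $L$ links, and each link has $d$ choices of the new position. Every input therefore has degree at least $KNLd/8$, and $\|\Gamma\|\ge KNLd/8$.

An entry that can vary belongs to one link and one middle node $\pi_0$. An edge changes this entry only if it changes that link and one of its two ends has position $\pi_0$ there. With all other links fixed, these edges lie in two stars centered at $(+1,\pi_0)$ and $(-1,\pi_0)$, each with $d$ edges. Hence $\|\Gamma_z\|\le2\sqrt d$.

Theorem 6 now gives the lower bound
$$\Omega(KNL\sqrt d)=\Omega\big(\kappa\sqrt s\,K^{1-\alpha}\epsilon^{-\alpha}\big).$$
Since $K=\Omega(\min\{k,1/\epsilon\})$, this completes the proof of Theorem 3. For $k=1$ the matrix has $O(NLd)=O(\kappa s\,\epsilon^{-\alpha})$ rows, which proves Theorem 1(b).

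The classical bounds of Theorem 4 are proved in Appendix A.

## 5 Concluding remarks

The quantum query complexity of one leverage score is $\Theta(\kappa\sqrt s\,\epsilon^{-\alpha})$ in the range of Theorem 1. This is a statement about queries. Appendix B gives a time-efficient version for fixed $s$ and $\kappa$, assuming quantum random access memory.

We do not claim that Corollary 2 is tight, because our hard instance has only one distinguished row in each tree. The exact exponent for the coherence is left open, as is the randomized exponent for $\kappa\ge s/(s-2)$.

## A Classical algorithms and lower bounds

In both appendices, hidden constants may depend on $s$ and $\kappa$.

### A.1 Upper bounds

Exploring to distance $2m$ from row $i$ costs $O(d^{2m})$ queries. It determines $u=q_m(AA^T)e_i$ and $r=A^Tu$. By Eq.(1), $u$ is the orthogonal sum of $y_A$ and $P_Au$. Therefore
$$\ell_i=1-\|u\|^2+\|P_Au\|^2,\qquad \|P_Au\|^2=r^T(A^TA)^+r,\qquad \|r\|\le\|P_Au\|\le2\rho^m. \tag{5}$$
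Taking $\rho^{2m}=\Theta(\epsilon)$ and outputting $1-\|u\|^2$ gives the deterministic bound $O(\epsilon^{-t})$.

Now suppose $\kappa<s/(s-2)$, which is equivalent to $d\rho<1$. We estimate $\|P_Au\|^2$ by multilevel Monte Carlo [Gil08], and may assume $r\ne0$. Put
$$r_j=(f_{j+1}-f_j)(A^TA)\,r .$$
On $[\kappa^{-2},1]$ we have $|f_j(\lambda)-1/\lambda|=O(\rho^j)$, and $r$ lies in the range of $A^T$. Hence $\|r_j\|=O(\rho^{m+j})$ and $\|P_Au\|^2=\sum_{j\ge0}\langle r,r_j\rangle$. One coordinate of $r_j$ can be computed with $O(d^{2j})$ queries.

Sample a column $a$ with probability $r(a)^2/\|r\|^2$. Then $\|r\|^2r_j(a)/r(a)$ has mean $\langle r,r_j\rangle$ and second moment at most $\|r\|^2\|r_j\|^2=O(\rho^{4m+2j})$.

Let $M=d^{2m}$, and let $J$ be least with $\rho^J\le M^{-1/2}$. For each $j<J$, average $\lceil M(\rho/d)^j\rceil$ independent samples, and add the averages. The bias is $O(\rho^{2m}M^{-1/2})$. The variance is
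$$O\Big(\rho^{4m}M^{-1}\sum_j(d\rho)^j\Big)=O(\rho^{4m}/M).$$
The cost is $O(M\sum_j(d\rho)^j+d^{2J})=O(M)$, because $d^{2J}\le\rho^{-2J}=O(M)$. Choose the least $m$ for which $\rho^{2m}d^{-m}$ is below a small constant times $\epsilon$. Then $M=O(\epsilon^{-2t/(t+2)})$, and Chebyshev's inequality gives the required accuracy.

### A.2 Lower bounds

Use one copy of the construction in Section 4 with all $d_j=d$, so that $N=d^{2m}$. Reveal everything except one sign per gadget. A query then returns at most one bit of $\chi$.

Run a deterministic algorithm with fewer than $N/2$ queries on the all-plus input, where the uniform vector is the minimizer. Flipping all unqueried bits lowers $F$ by at least $(R_+-R_-)\rho^{2m}/2$. By Eq.(3) and Eq.(4), it lowers $\ell$ by $\Omega(\rho^{2m})$. Taking $\rho^{2m}$ to be a large constant times $\epsilon$ makes the algorithm fail. This gives the bound $\Omega(N)=\Omega(\epsilon^{-t})$.

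For randomized algorithms we use a chain argument in the style of [Erd45]. Draw $\chi$ uniformly, and fix a deterministic algorithm with at most $N/16$ queries. Condition on its transcript. The remaining $N'\ge15N/16$ bits are uniform, and success requires $\ell$ to lie in a fixed interval $I$ of length $2\epsilon$.

Let $\Delta=c_2\rho^{2m}/N$. Take a uniformly random maximal chain $\chi^0<\dots<\chi^{N'}$ in the cube of the remaining bits. Call a step of the chain *large* if it raises $\ell$ by at least $\Delta$.

By Lemma 10, at every point at least $N/16$ of the remaining bits give a large step. Given $\chi^j$, each bit is flipped in an adjacent step with probability at least $1/N'$. So the expected number of large steps adjacent to $\chi^j$ is at least $1/16$. By monotonicity, a chain has at most $2\epsilon/\Delta+2$ large steps with an endpoint whose score is in $I$. Each such step has two endpoints, so
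$$\sum_j\Pr[\ell(\chi^j)\in I]\le32\,(2\epsilon/\Delta+2).$$
The point $\chi^j$ is uniform on its level of the cube, and every level has probability $O(N^{-1/2})$. The algorithm therefore succeeds with probability $O(\epsilon\,d^m\rho^{-2m}+N^{-1/2})$.

Choose the largest $m$ for which $\epsilon\,d^m\rho^{-2m}$ is below a small constant. For small $\epsilon$, the success probability is then less than $2/3$, and $N=\Omega(\epsilon^{-2t/(t+2)})$. Yao's principle completes the proof of Theorem 4.

## B Running time for fixed sparsity and condition number

Assume a memory that can be written classically and read in superposition. Choose $m$ with $(d/\rho)^{2m}=\Theta(1/\epsilon)$. Compute $u$ and $r$ from Eq.(5) by the Chebyshev recurrence, in time $\tilde O(d^{2m})$. If $r=0$, the last term of $\ell_i$ in Eq.(5) vanishes. Otherwise store $r$ so that the state $r/\|r\|$ can be prepared in polylogarithmic time [KP17].

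Singular value transformation [GSLW19] gives a block encoding of $(A^T)^+$ with constant normalization and error $\mathrm{poly}(\epsilon)$, at polylogarithmic cost. We have $\|P_Au\|^2=\|(A^T)^+r\|^2$ and $\|r\|^2\le4\rho^{2m}$. So amplitude estimation finds this quantity to error $\epsilon/2$ with $O(1+\rho^{2m}/\epsilon)$ repetitions. By Eq.(5), we obtain $\ell_i$ to additive error $\epsilon$ in total time $\epsilon^{-\alpha}\,\mathrm{polylog}(np/\epsilon)$.
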